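\documentclass[pmlr]{jmlr}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\Var}{\operatorname{Var}}

\jmlrvolume{}
\firstpageno{1}
\jmlryear{2027}
\title[A Fisher-Rao-Minimax Schedule]{A Tapered Geometric Schedule is Asymptotically Fisher-Rao-Minimax for Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how close a schedule chosen without knowledge of the data can come to the Fisher-Rao-optimal schedule of a discrete diffusion model.
Under masking noise, the cosine schedule is known to be exactly optimal.
We answer the question, up to an additive constant, for every mixture of masking and uniform noise.
Under uniform noise on $N$ tokens, the cosine schedule can lose a factor of order $\sqrt N$.
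An explicit schedule loses at most $\frac12\log(N\log N)+O(1)$, and no schedule does better once the number of steps is of order $\log^2N$ or more.
\end{abstract}
\begin{keywords}
Discrete Diffusion Models, Information Geometry, Minimax Schedules.
\end{keywords}

\section{Introduction}

A discrete diffusion model \citep{austin2021,campbell2022,lou2024} produces a sequence of tokens by undoing a corruption process in finitely many steps.
The corruption may mask tokens \citep{shi2024,sahoo2024}, resample them uniformly, or do both \citep{vonrutte2025}.
In each case, one has to decide at which noise levels to place the steps.

One principle is to give all steps the same length in a metric on the path of noisy distributions \citep{syed2022,williams2024}.
\citet{zhang2025} applied it to masked diffusion with the Fisher-Rao metric and obtained the cosine schedule of \citet{nichol2021}, whatever the data distribution.
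Their argument relies on the fact that a masked sequence shows which tokens were corrupted.
With any uniform noise this fails, and the metric depends on the joint law of all the tokens.
Closed-form and numerical Fisher-Rao schedules for other corruptions have been derived for the path conditioned on a clean token \citep{shaul2025,yang2026}, which leaves this dependence out.

In this paper, we extend the theorem of \citet{zhang2025} to every mixture of masking and uniform noise, with arbitrary data.
We compare a fixed schedule with the optimal schedule for each data distribution, and determine the smallest possible worst-case ratio of their costs up to an additive constant.
It is attained by a schedule that is geometric in the total noise level, apart from a taper at each end.
We also find the order of the ratio for the cosine schedule, with a bound that reduces to exact optimality when the noise is purely masking.

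\section{Background}

\paragraph{Masked, uniform and hybrid diffusion}
Let $m\ge2$, and let the data distribution $q_0$ be a law on $\{0,\dots,m-1\}^N$.
The extra symbol $m$ is the mask.
Write $u$ for the uniform law on $\{0,\dots,m-1\}$ and fix a \emph{masking share} $\eta\in[0,1]$.
At time $t\in[0,1]$, the tokens have been corrupted independently by the transition matrix
\[
\bar Q(t)=\alpha_t\I+(1-\alpha_t)\1\pi_\eta^\top,\qquad \pi_\eta=\eta e_m+(1-\eta)u .
\]
Thus $\eta=1$ is masked diffusion and $\eta=0$ is uniform diffusion.
We assume that $\alpha_t$ is continuous and strictly decreasing, with $\alpha_0=1$ and $0\le\alpha_1\le1/e$.
We index the path by the \emph{noise level} $s=-\log\alpha_t$, which runs from $0$ to $S=-\log\alpha_1\in[1,\infty]$, and write $p_s$ for the law of the sequence at level $s$.
In this clock, each token is refreshed from $\pi_\eta$ at unit rate.

\paragraph{Information geometry}
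The Fisher-Rao metric \citep{amari2016} assigns to the path a speed and a length,
\[
v(s)=\Big(\sum_{x:\,p_s(x)>0}\frac{(\partial_sp_s(x))^2}{p_s(x)}\Big)^{1/2},\qquad
\Lambda(s,s')=\int_s^{s'}v,\qquad \Lambda=\Lambda(0,S).
\]
Here $v(s)^2$ is the Fisher information about $s$.
Lengths are the same whether the path is indexed by $s$ or by $t$.
We exclude stationary $q_0$, for which $\Lambda=0$.

\paragraph{Optimal schedules}
A schedule $\T$ with $T$ steps is a grid $0=s_0<\dots<s_T=S$, corresponding to the times $t_i$ with $\alpha_{t_i}=e^{-s_i}$.
Its cost is the discrete energy $\sum_i\Lambda(s_{i-1},s_i)^2$.
The smallest possible cost is $\Lambda^2/T$, so we define
\[
R(\T,q_0)=\frac{T}{\Lambda^2}\sum_{i=1}^T\Lambda(s_{i-1},s_i)^2\in[1,T],\qquad R(\T)=\sup_{q_0}R(\T,q_0).
\]
We have $R(\T,q_0)=1$ exactly when all steps have equal length, which is the notion of optimality used by \citet{zhang2025}.
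Their theorem says that $R(\T^{\cos})=1$ when $\eta=1$, where $\T^{\cos}$ is given by
\[
\alpha_{t_i}=\cos^2\br{\frac iT\arcsin\sqrt{1-\alpha_1}}.
\]

\paragraph{Intuition behind the minimax schedule}
Further noise cannot make the noise level easier to estimate, so $v$ is non-increasing \citep{ito2020}.
The extreme non-increasing profiles are plateaus, which are constant up to some level $\tau$ and zero afterwards.
A fine schedule whose steps have probability density $w$ has ratio about $\tau^{-2}\int_0^\tau 1/w$ on such a plateau.
Making this independent of $\tau$ forces $w(s)\propto1/s$, which is a geometric grid.
The ratio is then half the logarithmic width of the range of possible $\tau$.
To prove a theorem along these lines, we must find this range, build data that realise plateaus throughout it, and control the speed outside it.

\section{Main Result}

The range of plateaus turns out to be $[1/K,H]$, up to constant factors, where
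\[
K=\min\{N,1/\eta\},\qquad H=\min\{S,\,1+\log K\},\qquad L=\log(KH),
\]
and $1/0=\infty$.
Put $\delta=1/(64K)$ and $b=4(1+\log K)$, and let
\[
\Psi(s)=\begin{cases}\arsinh\sqrt{s/\delta},&s\le b,\\ \Psi(b)+1-e^{-(s-b)/2},&s>b.\end{cases}
\]
The \emph{tapered geometric schedule} $\T^*$ is defined by $\Psi(s_i)=\frac iT\Psi(S)$.
When $S\le b$, it reads
\[
\alpha_{t_i}=\exp\br{-\delta\sinh^2\br{\frac iT\arsinh\sqrt{S/\delta}}}.
\]
Our main theorem is the following. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $N,T\ge1$, $m\ge2$, $\eta\in[0,1]$ and $\alpha_1\in[0,1/e]$.
\begin{enumerate}
\item[(i)] The tapered geometric schedule satisfies $R(\T^*)\le L/2+6$.
\item[(ii)] Every schedule with $T$ steps satisfies
\[
R(\T)\ge\frac{L/2-C}{1+2L/T}.
\]
\item[(iii)] The cosine schedule satisfies
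\[
c\min\{T,\sqrt K\}\le R(\T^{\cos})\le\min\left\{T,\ 29\sqrt K,\ \frac{\arcsin\sqrt{1-\alpha_1}}{\arcsin\sqrt{\eta(1-\alpha_1)}}\right\}.
\]
The same lower bound holds for the schedule that is optimal when $q_0$ is a point mass.
\end{enumerate}
\end{theorem}

At $\eta=1$, the last upper bound in (iii) equals $1$.
Its proof does not use the restriction on $\alpha_1$, so it contains the theorem of \citet{zhang2025}.
Since $1\le R(\T)\le T$, parts (i) and (ii) give the minimax ratio.

\begin{corollary}\label{cor:minimax}
For every $T$, the ratio $\inf_\T R(\T)$ is within absolute constant factors of $\min\{T,1+L\}$.
If $T\ge L^2$, then
\[
\inf_\T R(\T)=\tfrac12L+O(1),
\]
and $\T^*$ attains this value up to the $O(1)$ term.
In particular, for uniform diffusion with $\alpha_1=0$, $N\ge2$ and $T\ge L^2$, the minimax ratio is $\frac12\log(N\log N)+O(1)$, uniformly in the vocabulary size.
\end{corollary}

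So a fixed positive share of masking makes the price of not knowing the data bounded in $N$.
Without masking the price grows, and for $T\ge\sqrt N$ the cosine schedule pays order $\sqrt N$ where order $\log N$ suffices.
Over a finite horizon, the upper bound needs no assumption on the structure of the noise.

\begin{theorem}\label{thm:general}
Let the forward process be any time-homogeneous Markov chain on a finite set, with exit rates at most $\lambda$, run for a time $S$ with $1\le\lambda S<\infty$.
For every $T$, the schedule
\[
s_i=\frac1{64\lambda}\sinh^2\br{\frac iT\arsinh\big(8\sqrt{\lambda S}\big)}
\]
has ratio at most $\frac12\log(\lambda S)+3$ for every non-stationary initial law.
\end{theorem}

This covers token-dependent masking rates, non-reversible corruption and corruption that couples different tokens.
Uniform diffusion with $S=1$ and $\lambda=N$ shows that, as a bound for all $T$, only its additive constant can be improved.

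The closest results are those of \citet{zhang2025} and \citet{yang2026}.
The latter find the constant-speed schedule of a prescribed conditional path, building on \citet{shaul2025}.
For our processes this is the point-mass schedule in (iii), so it has the same weakness as the cosine schedule on the marginal path.
A second line of work optimises the factorisation error of a parallel sampler \citep{lavenant2025,chen2025,secchi2026,wainwright2026}.
That is a different cost, and neither set of results implies the other.
In particular, \citet{wainwright2026} treats general product references and studies, for his cost, a ratio between a fixed and a data-adapted schedule that is analogous to $R(\T,q_0)$.

Geometric grids themselves are not new.
\citet{lou2024} use one as a design choice, and variants appear in the error bounds of \citet{dmitriev2026} and \citet{secchi2026}.
The comparison of fixed and adapted schedules also has a precedent in simulated annealing \citep{stefankovic2009}.
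Our contribution is the Fisher-Rao guarantee relative to the optimum for each data distribution, with no early stopping, together with the matching lower bound.

\section{Conclusion}

The exact optimality of the cosine schedule is one end of a family of results indexed by the masking share.
Across the family, a tapered geometric schedule has the best worst-case Fisher-Rao cost ratio, up to an additive constant, once $T\ge L^2$.
We have not determined that constant, and for $T$ of order $L$ or less our bounds match only up to a constant factor.
The distributions in the lower bound are built to be difficult, and natural data may be more forgiving.
As in \citet{zhang2025}, the criterion concerns the exact marginals, so our results do not bound the error of a learnt sampler.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.
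We use the following standard properties of Fisher information.
If an observation is passed through a kernel that does not depend on the parameter, the new score is the conditional expectation of the old one.
The information therefore cannot increase (\emph{data processing}), and a sufficient statistic preserves it.
Information is convex under mixtures with fixed weights, obeys the chain rule, and adds over independent observations.
Finally, $v(s)^2\ge(\partial_s\E Y)^2/\Var Y$ for any statistic $Y$ of positive variance (Cram\'er--Rao).

\subsection{Estimates on the speed}

The first lemma says that the speed of a Markov chain decreases, but cannot collapse suddenly: it is controlled by the length that is still to be travelled.
The monotonicity is known \citep{ito2020}.

\begin{lemma}\label{lem:chain}
Let $p_s=p_0e^{sG}$ be a non-stationary chain on a finite set, where $G=\lambda(P-\I)$, $P$ is a stochastic matrix and $\lambda\ge1$.
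Then $v$ is smooth, positive and non-increasing on $(0,\infty)$, and $sv(s)\le\Lambda(0,s)<\infty$.
Moreover,
\[
v(s)\le\max\{6\sqrt{\lambda/s},\,27\lambda\}\,\Lambda(s,1)\qquad\text{for }0<s\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
For $s>0$, the support of $p_s$ is the set of states reachable from the support of $p_0$.
Also $\partial_sp_s=p_0Ge^{sG}\ne0$.
So $v$ is smooth and positive.
Data processing applied to $p_{s+h}=p_se^{hG}$ gives $v(s+h)\le v(s)$, and hence $sv(s)\le\Lambda(0,s)$.

Let $d(s)=\|\sqrt{p_sP}-\sqrt{p_s}\|_2$.
The kernel $P$ contracts the Hellinger distance, and $\|\partial_s\sqrt{p_s}\|_2=v(s)/2$.
Therefore, for $0\le s<s'$,
\begin{equation}\label{eq:dlip}
|d(s')-d(s)|\le2\|\sqrt{p_{s'}}-\sqrt{p_s}\|_2\le\Lambda(s,s').
\end{equation}
For $s>0$ we also have $v(s)^2=\lambda^2\sum_x(p_sP-p_s)^2(x)/p_s(x)\ge\lambda^2d(s)^2$.
Thus $y(h)=\Lambda(s,s+h)$ satisfies $y'\ge\lambda(d(s)-y)$ and $y(0)=0$, so that $y(h)\ge(1-e^{-\lambda h})d(s)$.
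Taking $h=1/2$ gives
\begin{equation}\label{eq:remaining}
\Lambda(s,1)\ge0.39\,d(s)\qquad\text{for }0<s\le\tfrac12 .
\end{equation}

We next bound the speed from above in terms of $d$.
Fix $a\ge0$ and $h>0$, and put
\[
z=\lambda h,\qquad w_k=e^{-z}z^k/k!,\qquad \mu_k=p_aP^k,\qquad f_k=\sqrt{\mu_{k+1}}-\sqrt{\mu_k},\qquad f_{-1}=0.
\]
Then $p_{a+h}=\sum_kw_k\mu_k$, and $\|f_k\|_2\le d(a)$ by contraction.
Using $w_{k-1}=(k/z)w_k$,
\[
\partial_hp_{a+h}=\lambda\sum_{k\ge0}w_kf_k\br{\sqrt{\mu_k}+\sqrt{\mu_{k+1}}}
=\lambda\sum_{k\ge0}w_k\sqrt{\mu_k}\br{f_k+\frac kzf_{k-1}}.
\]
Apply the Cauchy--Schwarz inequality in $k$ at each state, divide by $p_{a+h}$, and sum over states. This gives
\[
v(a+h)^2\le\lambda^2\sum_kw_k\Big\|f_k+\frac kzf_{k-1}\Big\|_2^2
\le\lambda^2d(a)^2\sum_kw_k\br{1+\frac kz}^2=\lambda^2d(a)^2\br{4+\frac1z}.
\]
For $h\le1/(20\lambda)$, it follows that
\[
v(a+h)\le d(a)\sqrt{1.2\lambda/h},\qquad \Lambda(a,a+h)\le2d(a)\sqrt{1.2\lambda h}\le d(a)/2 .
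\]
In particular, $v$ is integrable at $0$.
By \eqref{eq:dlip}, we also get $d(a)\le2d(a+h)$.
Now choose $h=\min\{s,1/(20\lambda)\}$ and $a=s-h$.
With \eqref{eq:remaining}, we obtain
$v(s)\le2d(s)\sqrt{1.2\lambda/h}\le6\sqrt{\lambda/h}\,\Lambda(s,1)$.
The claim follows because $6\sqrt{20}<27$.
\end{proof}

Our forward process has this form with $\lambda=N$, where $P$ refreshes one token chosen uniformly at random.
The next lemma replaces $N$ by $K$ and controls large noise levels.
Write $\rho_s=\eta(1-e^{-s})$ for the probability that a token is masked at level $s$, and let $\bar v(s)=\sqrt{N/(e^s-1)}$.

\begin{lemma}\label{lem:speed}
For every $\eta\in[0,1]$ and every non-stationary $q_0$,
\begin{align}
v(s)&\le\bar v(s),\label{eq:upper}\\
\Lambda(s,s')&\ge2\sqrt N\br{\arcsin\sqrt{\rho_{s'}}-\arcsin\sqrt{\rho_s}}&&(s<s'),\label{eq:mask}\\
v(s+h)^2&\le Ne^{-h}v(s)^2&&(h\ge0),\label{eq:doeblin}\\
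v(s)&\le\max\{6\sqrt{K/s},\,27K\}\,\Lambda(s,1)&&(s\le\tfrac12),\label{eq:head}\\
v(s)^2&\le Ke^{1-s}\Lambda^2&&(s\ge1).\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
The indicators of the refreshed tokens are independent Bernoulli$(1-e^{-s})$ variables, with total information $\bar v(s)^2$.
This is the calculation of \citet{zhang2025}.
The noisy sequence is generated from these indicators by a kernel that does not depend on $s$, which proves \eqref{eq:upper}.
In particular, $\Lambda\le\pi\sqrt N$.
The indicators of the masked tokens are a function of the noisy sequence, and are independent Bernoulli$(\rho_s)$ variables.
Their path has the length given on the right of \eqref{eq:mask}, so data processing proves that inequality.

In time $h$, all tokens are refreshed except with probability at most $Ne^{-h}$.
So $e^{hG}$ is a mixture of a constant kernel and another kernel of weight at most $Ne^{-h}$.
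Convexity and data processing give \eqref{eq:doeblin}.

If $K=N$, then \eqref{eq:head} is Lemma~\ref{lem:chain}, and \eqref{eq:tail} follows from \eqref{eq:doeblin} and $v(1)\le\Lambda$.
Suppose that $K=1/\eta$.
Since $\arcsin$ has derivative at least $1$, \eqref{eq:mask} gives $\Lambda\ge\sqrt{N\eta}$ and
\[
\Lambda(\tfrac12,1)\ge2\sqrt{N\eta}\br{\sqrt{1-e^{-1}}-\sqrt{1-e^{-1/2}}}\ge\tfrac13\sqrt{N\eta}.
\]
Both claims now follow from \eqref{eq:upper}, since $\bar v(s)^2\le N/s$, and $\bar v(s)^2\le Ne^{1-s}$ for $s\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:general}}

The main step bounds a weighted energy by the squared length, with a constant close to $1$.

\begin{lemma}\label{lem:reverse}
Let $S\in[1,\infty]$ and $K\ge1$.
Let $v$ be positive, continuously differentiable, non-increasing and integrable on $(0,S)$, and suppose that \eqref{eq:head} holds.
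Then, with $\delta=1/(64K)$,
\[
\int_0^S2\sqrt{s(s+\delta)}\,v(s)^2\,ds\le(1+2\delta)\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $r(s)=\Lambda(s,S)$.
Since $sv(s)\le\Lambda(0,s)$, the product $svr$ tends to $0$ at both ends of $(0,S)$.
Integrating $(svr)'=vr+sv'r-sv^2$ and using $\int_0^S vr=\Lambda^2/2$, we get
\begin{equation}\label{eq:identity}
\int_0^S2sv^2\,ds+\int_0^S2sr|v'|\,ds=\Lambda^2 .
\end{equation}
Let $g(s)=2\sqrt{s(s+\delta)}-2s$ and $\Gamma(s)=\int_0^sg$.
Then $0\le g(s)\le\min\{2\sqrt{s\delta},\delta\}$, so $\Gamma(s)\le s\min\{\frac43\sqrt{s\delta},\delta\}$.
For $s\le1/2$, \eqref{eq:head} therefore gives
\[
\Gamma(s)v(s)\le\max\{8\sqrt{K\delta},\,27K\delta\}\,sr(s)=sr(s).
\]
In particular, $\Gamma v^2\to0$ at $0$.
Integrating by parts on $(0,1/2)$, and using $g\le\delta$ on $(1/2,S)$,
\begin{align*}
\int_0^Sgv^2\,ds&\le\Gamma(\tfrac12)v(\tfrac12)^2+\int_0^{1/2}2\Gamma v|v'|\,ds+\delta v(\tfrac12)r(\tfrac12)\\
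&\le\int_0^S2sr|v'|\,ds+\delta v(\tfrac12)\br{\tfrac12v(\tfrac12)+r(\tfrac12)}.
\end{align*}
As $\frac12v(\frac12)\le\Lambda(0,\frac12)$, the last term is at most $2\delta\Lambda^2$.
Add $\int_0^S2sv^2\,ds$ to both sides and use \eqref{eq:identity}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(i)}
The function $\Psi$ increases by $\Psi(S)/T$ over each step of $\T^*$.
The Cauchy--Schwarz inequality on each step gives
\begin{equation}\label{eq:cs}
R(\T^*,q_0)\le\frac{\Psi(S)}{\Lambda^2}\int_0^S\frac{v(s)^2}{\Psi'(s)}\,ds .
\end{equation}
For $s<b$ we have $1/\Psi'(s)=2\sqrt{s(s+\delta)}$, so this range contributes at most $(1+2\delta)\Lambda^2$ to the integral by Lemma~\ref{lem:reverse}.
By \eqref{eq:tail}, the range $s>b$ contributes at most
\[
\Lambda^2\int_b^\infty2e^{(s-b)/2}Ke^{1-s}\,ds=4Ke^{1-b}\Lambda^2=\frac{4\Lambda^2}{e^3K^3}\le\frac{\Lambda^2}{5K}.
\]
Hence $R(\T^*)\le(1+\frac1{4K})\Psi(S)$.
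Since $\min\{S,b\}\le4H$,
\[
\Psi(S)\le\arsinh\big(16\sqrt{KH}\big)+1\le\log\big(33\sqrt{KH}\big)+1\le L/2+9/2 .
\]
Finally $H\le K$, so $\Psi(S)/(4K)\le(\log K+9/2)/(4K)\le9/8$.
Thus $R(\T^*)\le L/2+6$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:general}}
Rescale time so that $S=1$ and $\lambda\ge1$.
The generator can be written as $\lambda(P-\I)$ with $P$ stochastic.
By Lemma~\ref{lem:chain}, Lemma~\ref{lem:reverse} applies with $K=\lambda$.
The schedule is equally spaced in $\arsinh\sqrt{64\lambda s}$.
As in \eqref{eq:cs}, its ratio is at most
$(1+\frac1{32\lambda})\arsinh(8\sqrt\lambda)\le(1+\frac1{32\lambda})(\frac12\log\lambda+2.8)\le\frac12\log\lambda+3$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We always have $\tau v(\tau)\le\Lambda$ for $\tau\le S$, and a plateau is a case of near equality.
To lose only an additive constant, we need plateaus whose errors are integrable against $d\tau/\tau$.
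We first build them for uniform noise.
For a law on $n$ tokens, write $v^\circ$ for its speed when $\eta=0$, and put $\Lambda^\circ=\int_0^\infty v^\circ$.

Short plateaus come from a noisy random code, which passes abruptly from being decodable to being almost uniform.
The two coding estimates are the classical threshold-decoding and soft-covering arguments \citep{shannon1957,wyner1975,han1993}.
We give them in a form that is uniform in $m$.

\begin{lemma}\label{lem:short}
For $0<\tau\le1$, there is a law on $n=\lceil\tau^{-6}\rceil$ tokens with $\tau v^\circ(\tau)\ge(1-C\tau)(\Lambda^\circ+5)$.
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $\tau$ is below a small absolute constant.
In this proof, $t$ denotes a noise level.
Put $h=\tau^2$, $t_*=1+\tau+h$ and $t_\pm=t_*\pm h$, so that $t_\pm\in[1,2]$.

\emph{The channel.}
Let $W_t(y|x)$ be the uniform-noise kernel on $n$ tokens at level $t$, and let $U=u^{\otimes n}$.
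The number $A$ of positions at which its input and output agree is $\mathrm{Bin}(n,\theta_t)$, where $\theta_t=e^{-t}+(1-e^{-t})/m$.
On $[1,2]$, the quantities $\theta_t$, $1-\theta_t$ and $-\theta_t'=\theta_t''$ all lie in $[1/15,1]$.
The information density is
\[
\imath_t(x,y)=\log\frac{W_t(y|x)}{U(y)}=nD_t+(A-n\theta_t)\beta_t,\qquad \beta_t=\log\br{1+\frac m{e^t-1}},
\]
where $D_t$ is the Kullback--Leibler divergence of Bernoulli$(\theta_t)$ from Bernoulli$(1/m)$.
Differentiation gives $D_t'=\theta_t'\beta_t$.
On $[1,2]$ we have $1/4\le\beta_2\le\beta_t\le4\beta_2$, the last step by concavity of the logarithm.
Put $\gamma=nh\beta_2/30$. Then
\[
nD_{t_-}\ge nD_{t_*}+2\gamma,\qquad nD_{t_+}\le nD_{t_*}-2\gamma .
\]
A deviation of $\imath_t$ from $nD_t$ by $\gamma$ requires $|A-n\theta_t|\ge nh/120$.
Since $nh^2\ge\tau^{-2}$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
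\Pr(\imath_{t_-}\le nD_{t_*}+\gamma)+\Pr(\imath_{t_+}>nD_{t_*}-\gamma)+e^{-\gamma/2}\le Ce^{-c/\tau^2},
\end{equation}
where each $\imath_t$ is evaluated at a uniform input and its output under $W_t$.

\emph{The code.}
Draw $M=\lceil e^{nD_{t_*}}\rceil$ independent codewords $X_j\sim U$, and let $\nu_t=\frac1M\sum_jW_t(\cdot|X_j)$.
At level $t_-$, decode an output to the first codeword whose information density exceeds $nD_{t_*}+\gamma$, or arbitrarily if there is none.
By Markov's inequality, a given wrong codeword exceeds this threshold with probability at most $e^{-nD_{t_*}-\gamma}$.
So the mean decoding error is at most $\Pr(\imath_{t_-}\le nD_{t_*}+\gamma)+e^{-\gamma}$.

At level $t_+$, the ratio $\nu_{t_+}(y)/U(y)$ is the average of the $M$ independent variables $e^{\imath_{t_+}(X_j,y)}$, each of mean $1$.
Split each variable according to whether it exceeds $e^{nD_{t_*}-\gamma}$.
The average of the lower parts has variance at most $e^{nD_{t_*}-\gamma}/M\le e^{-\gamma}$.
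The average of the upper parts has mean absolute deviation at most twice its mean.
Averaging over $y\sim U$,
\[
\E\|\nu_{t_+}-U\|_1\le e^{-\gamma/2}+2\Pr(\imath_{t_+}>nD_{t_*}-\gamma).
\]
By \eqref{eq:hoeffding}, we can fix a code for which the decoding error at $t_-$ and the distance $\|\nu_{t_+}-U\|_1$ are both at most $\xi=Ce^{-c/\tau^2}$.

\emph{The speed.}
Take $\nu_1$ as the data law, so that $p_s=\nu_{1+s}$.
The pair consisting of a uniform codeword index and its output at level $t$ has score
\[
Z=\frac{\theta_t'(A-n\theta_t)}{\theta_t(1-\theta_t)},\qquad \E Z^2=n\kappa_t^2,\qquad \kappa_t=\frac{|\theta'_t|}{\sqrt{\theta_t(1-\theta_t)}}.
\]
On $[1,2]$ we have $|Z|\le Cn$, $\kappa_t\ge c$ and $|\kappa'_t|\le C$.
Also $\kappa_t$ is non-increasing, being the speed of a single token started from a point mass.
The score of the output $Y$ is $\E[Z|Y]$, so $v^\circ(s)\le\sqrt n\kappa_1$ for all $s$.

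At level $t_-=1+\tau$, we can estimate $Z$ from $Y$ by using the decoded codeword.
This has mean squared error at most $Cn^2\xi$, and $\E[Z|Y]$ does at least as well. Therefore
\[
v^\circ(\tau)^2=\E Z^2-\E(Z-\E[Z|Y])^2\ge n\kappa_{1+\tau}^2-Cn^2\xi\ge n\kappa_1^2(1-C\tau),
\]
where we used $n\xi\le C\tau$.

At $s=\tau+2h$, we have $\|\partial_sp_s\|_1=\|(p_s-U)G\|_1\le2n\xi$.
The score is bounded by $Cn$, so $v^\circ(\tau+2h)^2\le Cn^2\xi$.
By \eqref{eq:doeblin}, the length beyond this level is at most $Cn^{3/2}\sqrt\xi\le C$.
Since $\sqrt n\tau^2\ge1$, we conclude that
\[
\Lambda^\circ+5\le\sqrt n\kappa_1(\tau+2\tau^2)+C\le\sqrt n\kappa_1\tau(1+C\tau).
\]
The last two displays prove the lemma.
\end{proof}

Long plateaus come from data with a small random bias, which the noise slowly shrinks.

\begin{lemma}\label{lem:long}
For $\tau\ge1$, there is a law on $n\le e^{6\tau}/\tau$ tokens with $\tau v^\circ(\tau)\ge(1-C\tau^{-1/2})(\Lambda^\circ+5)$.
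\end{lemma}

\begin{proof}
Choose $\chi:\{0,\dots,m-1\}\to\{-1,0,1\}$ with sum zero and at most one zero value, so that $\zeta=\E_u\chi^2\in[2/3,1]$.
Let $r=\tau+2$ and $n=\lceil\tau r^2e^{2\tau}\rceil$.
Then $n\tau\le2\tau^2(\tau+2)^2e^{2\tau}\le e^{6\tau}$.
Draw $a$ with density $f(a)=r(1-a)^{r-1}$ on $[0,1]$, and then draw $n$ independent tokens from $(1+a\chi)u$.
At level $s$, the sequence has the same description with $a$ replaced by $ae^{-s}$.

Thus $p_s(x)=\int_0^1F_x(ae^{-s})f(a)\,da$, where $F_x(z)=\prod_j(1+z\chi(x^{(j)}))/m$.
Since $af(a)$ vanishes at both endpoints, integration by parts gives $\partial_sp_s(x)=\int_0^1F_x(ae^{-s})(af(a))'\,da$.
So the score is the conditional expectation of $1-(r-1)a/(1-a)$ given $x$.
The first two moments of $a/(1-a)$ are $1/(r-1)$ and $2/((r-1)(r-2))$. Hence
\[
v^\circ(s)^2\le\frac r{r-2}=1+\frac2\tau .
\]
For $s\ge1$, convexity and $\E a^2\le2/r^2$ also give
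\[
v^\circ(s)^2\le n\,\E\frac{\zeta a^2e^{-2s}}{1-a^2e^{-2s}}\le\frac{4ne^{-2s}}{r^2}\le8\tau e^{2(\tau-s)}.
\]
Using the first bound up to $s=\tau+\frac12\log\tau$ and the second afterwards, we get $\Lambda^\circ\le\tau+\log\tau+4$.

For a lower bound, let $Y=\sum_j\chi(x^{(j)})/(n\zeta)$.
Then $\E[Y|a]=ae^{-s}$ and $\Var(Y|a)\le3/(2n)$.
Also $\E a=1/(r+1)$ and $\Var a\le1/(r+1)^2$.
The Cram\'er--Rao inequality gives
\[
v^\circ(\tau)^2\ge\br{1+\frac{3(r+1)^2e^{2\tau}}{2n}}^{-1}\ge\br{1+\frac3\tau}^{-1}.
\]
Together with the bound on $\Lambda^\circ$, this proves the lemma.
\end{proof}

We now obtain plateaus at every scale and for every $\eta$.
Let $\tau_{\max}=\min\{S,\max\{1,\frac16\log K\}\}$, so that $H/7\le\tau_{\max}\le H$.

\begin{lemma}\label{lem:plateau}
There is an absolute constant $C_1\ge2$ with the following property. Let
\[
\varepsilon(\tau)=\begin{cases}C_1\br{\tau+(K\tau)^{-1/5}},&\tau\le1,\\ C_1\tau^{-1/2},&\tau>1.\end{cases}
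\]
For every $\tau\in[1/K,\tau_{\max}]$ with $\varepsilon(\tau)<1$, there is a law $q_0$ on $N$ tokens whose path with masking share $\eta$ satisfies $\tau v(\tau)\ge(1-\varepsilon(\tau))\Lambda>0$.
\end{lemma}

\begin{proof}
If $\eta=1$, then $K=\tau=1$ and $\varepsilon(\tau)\ge1$. So we may assume that $\eta<1$.

\emph{Step 1: a block of at most $K$ tokens.}
Suppose that $\tau\le1$. Put
\[
k=\big\lceil\tau^{-1}(2/(K\tau))^{1/5}\big\rceil,\qquad \tau'=k\tau .
\]
Then $(2/(K\tau))^{1/5}\le\tau'\le\tau+(2/(K\tau))^{1/5}\le\varepsilon(\tau)<1$.
Take the law of Lemma~\ref{lem:short} for $\tau'$.
Replace each of its tokens $z$ by a group of $k$ tokens, drawn uniformly subject to their sum being $z$ modulo $m$.
The new law has $n\le2k(\tau')^{-6}=2/(\tau(\tau')^5)\le K$ tokens.

Under uniform noise at level $s$, a group is untouched with probability $e^{-ks}$.
Otherwise it is exactly uniform, because any $k-1$ of its tokens are independent and uniform.
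So the new law at level $s$ is obtained by the same replacement from the old law at level $ks$, and the group sums are sufficient.
The speed changes from $v^\circ(s)$ to $kv^\circ(ks)$, and $\Lambda^\circ$ is unchanged.
The new law therefore satisfies $\tau v^\circ(\tau)\ge(1-C\tau')(\Lambda^\circ+5)$.

If $\tau>1$, take instead the law of Lemma~\ref{lem:long}, for which $n\tau\le e^{6\tau}\le K$.
In both cases, $n\le N$ and $n\eta\le1$.

\emph{Step 2: $N$ tokens and masking.}
Let $q_0$ consist of $B=\lfloor N/n\rfloor$ independent copies of the block, with any remaining tokens independent and uniform.
Noise at level $s$ with masking share $\eta$ is the same as uniform noise at level $\sigma_s=s+\log(1-\rho_s)$, followed by masking each token independently with probability $\rho_s$.
Here $0\le\sigma_s\le s$ and $\sigma_s'=(1-\eta)/(1-\rho_s)\ge1-\eta$.
Conditioning on the masked positions, the chain rule gives
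\[
v(s)^2=\frac{N(\rho_s')^2}{\rho_s(1-\rho_s)}+B(\sigma_s')^2\,\E\big[v^\circ_O(\sigma_s)^2\big],
\]
where the first term is absent if $\eta=0$.
In the second term, $O$ is the set of unmasked positions in one block, and $v^\circ_O$ is the speed of the marginal on $O$ under uniform noise.
We have $v^\circ_O\le v^\circ$, and $O$ is the whole block with probability $(1-\rho_s)^n\ge1-n\rho_s\ge0$.
Since $N\eta\le2Bn\eta\le2B$ and $v^\circ$ is non-increasing,
\begin{align*}
\Lambda&\le2\sqrt N\arcsin\sqrt\eta+\sqrt B\Lambda^\circ\le\pi\sqrt{N\eta}+\sqrt B\Lambda^\circ\le\sqrt B(\Lambda^\circ+5),\\
v(\tau)&\ge\sqrt B(1-\eta)(1-n\rho_\tau)\,v^\circ(\tau).
\end{align*}
If $\tau\le1$, then $\eta\le1/K\le\tau$ and $n\rho_\tau\le n\eta\tau\le\tau$.
If $\tau>1$, then $\eta$ and $n\rho_\tau$ are both at most $n\eta\le1/\tau$.
Combining these bounds with Step~1 proves the lemma for a large enough $C_1$.
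\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(ii)}
Fix a schedule $\T$, and write $R=R(\T)$ and $\Delta_i=s_i-s_{i-1}$.
Let $L'=\log(K\tau_{\max})$, so that $L-\log7\le L'\le L$.
Define $\omega(\tau)=\max\{1-\varepsilon(\tau),0\}^2$ on $[1/K,\tau_{\max}]$, and $\omega=0$ elsewhere.
Since $\int_{1/K}^{\infty}\varepsilon(\tau)\,d\tau/\tau\le8C_1$,
\begin{equation}\label{eq:mass}
\int\omega(\tau)\frac{d\tau}\tau\ge L'-16C_1 .
\end{equation}
The function $\varepsilon$ is convex on $(0,1]$ and decreasing on $(1,\infty)$.
So $\omega$ is unimodal on each of these intervals, and its total variation is at most $4$.

Let $\Phi(\tau)=\sum_i\big|[s_{i-1},s_i]\cap[0,\tau]\big|^2$, which lies in $[0,\tau^2]$.
The law in Lemma~\ref{lem:plateau} has speed at least $(1-\varepsilon(\tau))\Lambda/\tau$ throughout $(0,\tau]$.
Hence $R\ge T\omega(\tau)\Phi(\tau)/\tau^2$ for every $\tau$, and
\begin{equation}\label{eq:J}
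J:=\int\omega(\tau)\Phi(\tau)\frac{d\tau}{\tau^3}\le\frac{RL'}T .
\end{equation}

Let $\tau_-$ be the largest grid point not exceeding $\tau$.
We bound the integral in \eqref{eq:mass} from above by writing $1/\tau=(\tau^2-\tau_-^2)/\tau^3+\tau_-^2/\tau^3$.
For the first part, $\Phi$ is locally Lipschitz with $\Phi'(\tau)=2(\tau-\tau_-)$ almost everywhere on $(0,S)$, so $\tau^2-\tau_-^2\le\tau\Phi'(\tau)$. Thus
\[
\int\omega\,\frac{\tau^2-\tau_-^2}{\tau^3}\,d\tau\le\int\omega\,\frac{\Phi'}{\tau^2}\,d\tau=\int\omega\br{\frac{\Phi}{\tau^2}}'d\tau+2J\le4+2J .
\]
The last step is integration by parts, using $0\le\Phi/\tau^2\le1$ and the bound on the variation of $\omega$.

For the second part, let the sums below run over those $i\ge1$ with $s_i<\infty$, and put
\[
V_i=\br{\int_{s_i}^\infty\omega\,\frac{d\tau}{\tau^3}}^{1/2}\le\frac1{\sqrt2\,s_i}.
\]
We have $\tau_-^2\le\sum_{i:s_i\le\tau}2s_i\Delta_i$ and $\Phi(\tau)\ge\sum_{i:s_i\le\tau}\Delta_i^2$. Therefore
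\[
\int\omega\,\frac{\tau_-^2}{\tau^3}\,d\tau\le\sum_i2s_i\Delta_iV_i^2\le\sqrt2\sum_i\Delta_iV_i\le\Big(2T\sum_i\Delta_i^2V_i^2\Big)^{1/2}\le\sqrt{2TJ}.
\]
By \eqref{eq:J}, $\sqrt{2TJ}\le\sqrt{2RL'}\le R+L'/2$.
Adding the two parts and using \eqref{eq:mass},
\[
L'-16C_1\le4+\frac{2RL'}T+R+\frac{L'}2 .
\]
Since $L-\log7\le L'\le L$, this gives $R(1+2L/T)\ge L/2-C$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

\begin{proof}
Let $\vartheta=\arcsin\sqrt{1-\alpha_1}$.
Since $\int_0^s\bar v=2\sqrt N\arcsin\sqrt{1-e^{-s}}$, the integral of $\bar v$ over each step of $\T^{\cos}$ is $2\sqrt N\vartheta/T$.
For any schedule,
\begin{equation}\label{eq:maxstep}
R(\T,q_0)\le\frac T\Lambda\max_i\Lambda(s_{i-1},s_i)\le T .
\end{equation}
With \eqref{eq:upper} and \eqref{eq:mask}, this gives
$R(\T^{\cos})\le\vartheta/\arcsin\sqrt{\eta(1-\alpha_1)}$.

Next we claim that $v(s)\le9\Lambda\sqrt{K/(e^s-1)}$ for all $s$.
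For $s\le1/(25K)$, \eqref{eq:head} gives $v(s)\le6\Lambda\sqrt{K/s}$.
For $1/(25K)\le s\le1$, monotonicity gives $v(s)\le\Lambda/s\le5\Lambda\sqrt{K/s}$.
In both ranges $e^s-1\le2s$, and the claim follows.
For $s\ge1$, it follows from \eqref{eq:tail}.
Thus $v\le9\Lambda\sqrt{K/N}\,\bar v$, and \eqref{eq:maxstep} yields $R(\T^{\cos})\le18\vartheta\sqrt K\le29\sqrt K$.

For the lower bound, note that both schedules in the statement divide into $T$ equal parts the integral of some function $w$ with $w(s)\le\sqrt{N/s}$ and $\int_0^Sw\ge\sqrt N$.
For the cosine schedule, take $w=\bar v$.
For the point-mass schedule, take $w$ to be the speed of a point mass, which is at most $\bar v$.
In that case the tokens differ from their initial values independently, each with probability at least $(1-e^{-1})/2>1/4$ at level $S$.
Data processing, as in \eqref{eq:mask}, gives $\int_0^Sw\ge2\sqrt N\arcsin\frac12\ge\sqrt N$.
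For either schedule, it follows that $[0,\tau]$ is covered by at most $1+2T\sqrt\tau$ steps.

Let $C_2=(4C_1)^5$.
If $K<4C_1C_2$, the lower bound follows from $R\ge1$.
Otherwise $\tau=C_2/K$ lies in $[1/K,1]$ and $\varepsilon(\tau)\le1/2$.
Lemma~\ref{lem:plateau} then provides a law with $\Lambda(0,\tau)\ge\tau v(\tau)\ge\Lambda/2$.
Applying the Cauchy--Schwarz inequality to the steps that cover $[0,\tau]$, we obtain
\[
R\ge\frac T{4\br{1+2T\sqrt{C_2/K}}}\ge c\min\{T,\sqrt K\}.
\]
\end{proof}

\end{document}
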